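# Rewriting for Sound Answer Subsumption: A Classification by Lattice Breadth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tabling with answer subsumption keeps one aggregated answer per table cell. This greedy strategy can lose solutions, and Vandenbroucke, Piróg, Desouter and Schrijvers gave a fusion condition under which it does not. The condition is only sufficient. We ask whether every sound program can at least be rewritten, at polynomial expense, into one that satisfies it.

We answer this for definite programs with clause bodies of bounded length, evaluated bottom-up as one stratum, where cost counts rounds and table cells. Such a rewriting over the same lattice always exists if and only if the lattice is finite or has infinite breadth. Over every other lattice, including those of the `min` and `max` modes, some sound program of polynomial cost on $N$ input facts has only rewritings of cost $2^{N^{\Omega(1)}}$ that satisfy the condition. For a three-clause program that tests linear equations for solvability, this remains true if the rewriting may use any lattice of breadth $N^{1-\varepsilon}$. The proofs extend lower bounds for monotone real circuits to circuits over arbitrary lattices of bounded breadth.

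## 1 Introduction

Many tabled logic programs are asked only for a best answer. Mode-directed tabling (Guo and Gupta 2008) and lattice answer subsumption (Swift and Warren 2012) exploit this by merging each new answer with the stored one. The answers that disappear may have had useful consequences, so the optimisation is not always sound. Vandenbroucke et al. (2016) showed that it is sound under a *fusion condition*: aggregating the premises of an inference step must not change the aggregate of its conclusions.

The usual shortest-path program satisfies this condition. The following program, which decides whether a system of linear equations is unsolvable, does not.

```prolog
:- table basis(max).
basis(0).
basis(C) :- basis(B), eq(E), exchange(B,E,C).
goal     :- basis(B), unsolvable(B).
```

The facts `eq/1` select the system from a fixed list of $N$ equations, and sets of equations are coded as $N$-bit numbers. The built-in `exchange(B,E,C)` holds if `C` is linearly independent and arises from `B` by adding `E` and removing at most one other equation.

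A numerically larger set need not have the consequences of a smaller one, so the condition fails. The program is nevertheless sound, whatever the order in which answers are found, because of the exchange property of matroids. It finishes in $N+2$ rounds.

Vandenbroucke et al. noted that their condition is not necessary. They had met only contrived counterexamples, and attributed the gap to the coarseness of their semantics. One more counterexample says little, since it may just be an unfortunate way of writing the program. The question that matters to a programmer is a different one:

> Can every sound program be replaced by an equivalent program of comparable cost that satisfies the fusion condition?

This paper shows that the answer depends on the *breadth* of the lattice, which is the largest number of elements that can all be indispensable to their join. We consider definite programs of bounded body length that are evaluated bottom-up as one stratum, and we charge for rounds and table cells.

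Polynomial rewriting is then possible for finite lattices and for lattices of infinite breadth, and for no others (Theorem 3.1). It fails for `min` and `max`, their finite products, intervals and constant propagation. For the program above it fails even if we may switch to a lattice of breadth $N^{1-\varepsilon}$. In contrast, breadth $N$ suffices for a mildly weakened form of the condition (Theorem 3.2). The lower bounds allow arbitrary built-ins and auxiliary predicates, and they apply to every soundness condition that makes the greedy step monotone.

## 2 Background: Answer Subsumption Semantics

We recall the semantics of Vandenbroucke et al. (2016), and add to it a notion of input and a measure of cost. Logarithms are to base 2.

### 2.1 Programs and Tables

Let $L$ be a complete lattice with $\bot\ne\top$. A *cell* is a predicate name together with ground index arguments. An *atom* $c(a)$ consists of a cell $c$ and a value $a\in L\setminus\{\bot\}$. A *table* maps cells to $L$, and tables are ordered pointwise. A cell with value $\bot$ is *empty*, and a table is *finite* if it has finitely many non-empty cells. Sets of atoms and tables are related by

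$$[\eta](I)(c)=\bigvee\{a : c(a)\in I\},\qquad \rho(\tau)=\{c(\tau(c)) : \tau(c)\neq\bot\}.$$

A *program over $L$* has a set $E$ of $N$ *input facts* and a possibly infinite set of ground definite clauses. Each head is an atom. Each body consists of at most $d$ atoms and input facts, and we call $d\ge1$ the *body length*. Built-ins do not appear, because they only determine which ground clauses exist. They may therefore be arbitrary relations that do not depend on the input.

A *database* is a set $D\subseteq E$. Let $T_D(I)$ be the set of heads of clauses whose bodies lie in $I\cup D$. We assume that $T_D(I)$ is finite when $I$ is. A set of atoms is *join-closed* if it contains $c(a\vee a')$ whenever it contains $c(a)$ and $c(a')$. Let $\widehat T_D(I)$ be the join-closure of $T_D(I)$. The derivable atoms and the *reference table* are

$$M_D=\mathsf{lfp}(\widehat T_D)=\bigcup_i\widehat T_D^{\,i}(\emptyset),\qquad R_D=[\eta](M_D).$$

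Thus $M_D$ is the least join-closed set that is closed under $T_D$. Both $M_D$ and $R_D$ grow with $D$.

A *query* is a monotone function $f:2^E\to\{0,1\}$. A program *decides* $f$ if $R_D(\mathtt{goal})\neq\bot$ holds exactly when $f(D)=1$.

### 2.2 The Greedy Strategy and Its Cost

The greedy operator is $G_D=[\eta]\circ T_D\circ\rho$. Greedy evaluation computes the finite tables

$$\tau^D_0=\bot,\qquad \tau^D_{i+1}=\tau^D_i\vee G_D(\tau^D_i).$$

By induction, $\rho(\tau_i^D)\subseteq M_D$. The *cost* of a program is the least $s\ge1$ such that, for every $D$, the table $\tau^D_s$ equals $\tau^D_{s+1}$ and has at most $s$ non-empty cells. We only consider programs of finite cost. Built-ins and the size of answers are free of charge.

A program of cost $s$ is *sound* if $\tau^D_s=R_D$ for all $D$. It is *robustly sound* if, for all $D$, every table $\tau$ with $\rho(\tau)\subseteq M_D$ and $G_D(\tau)\le\tau$ equals $R_D$. In the latter case every scheduling that runs to completion gives the right table. In particular, the program is sound.

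The whole program is treated as one stratum, as in Section 4 of Vandenbroucke et al. This restriction matters. If the aggregated answers of a lower stratum are frozen into plain facts, then the `max`-tabled clauses `bit(0).` and `bit(1) :- e.` make `bit(0)` mean the negation of `e`. Subsumption is then a language extension rather than an optimisation, and our lower bounds do not apply.

### 2.3 Correctness Conditions

The fusion condition is the equation

$$[\eta](T_D(I))=G_D([\eta](I)).\tag{1}$$

We call a program

- *fusible* if (1) holds for all $D$ and all sets of atoms $I$;
- *weakly fusible* if (1) holds for all $D$ and all finite join-closed $I\subseteq M_E$;
- *monotone* if $G_D(\tau)\le G_D(\tau')$ for all $D$ and all finite tables $\tau\le\tau'$ with $\rho(\tau),\rho(\tau')\subseteq M_E$.

The first notion is the original one. The second ignores atoms that can never be derived and sets that $\widehat T_D$ cannot produce.

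**Lemma 2.1.** *Every fusible program is weakly fusible. Every weakly fusible program is sound and monotone.*

The soundness part is the fusion argument of Vandenbroucke et al. Proofs that are not in the main text can be found in Appendix A.

## 3 Rewriting Sound Programs

A *rewriting* of $P$ is a program with the same input facts whose reference table agrees with that of $P$ on all cells of $P$, for every database. We say that fusion is *complete over $L$* if the following holds for each $d$: every sound program over $L$ of body length $d$ and cost $s$ has a fusible rewriting over $L$ of bounded body length and cost polynomial in $s+N$. The bound and the polynomial may depend on $L$ and $d$.

### 3.1 Breadth

The *breadth* of a lattice is the least $b$ such that every finite subset has the same join as at most $b$ of its members. It is infinite if there is no such $b$.

A finite family $(a_i)$ is *irredundant* if $a_i\not\le\bigvee_{j\ne i}a_j$ for every $i$. A smallest family with a given join is irredundant, and so are its subfamilies. Hence a lattice of breadth at least $m$ has an irredundant family of size $m$. The breadth of a product is at most the sum of the breadths, since members can be chosen for each coordinate separately.

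**Example 1.** The chains of the `min` and `max` modes have breadth 1. The flat lattice of constant propagation and the lattice of intervals have breadth 2. The affine subspaces of $\mathbb Q^m$ have breadth $m+1$. The `all` mode over an infinite set of terms has infinite breadth. The down-sets of a partial order, which model XSB's `po` mode, have breadth equal to the width of that order.

### 3.2 The Classification

**Theorem 3.1.** *Fusion is complete over $L$ if and only if $L$ is finite or has infinite breadth. More precisely:*

*(a) If $L$ is finite, every sound program over $L$ of body length $d$ and cost $s$ has a fusible rewriting over $L$ of body length $\max(d,2)$ and cost at most $|L|\,s$.*

*(b) If $L$ has infinite breadth, every such program has a fusible rewriting over $L$ of body length 2 and cost at most $\max(s+1,N+2)$.*

*(c) If $L$ is infinite and has finite breadth, then for each $n$ there is a robustly sound program over $L$ with $N=n^2$, body length 2 and cost $O(N^2)$ that has the following property. For each fixed $d$, all its sound monotone rewritings over $L$ of body length $d$ have cost $2^{\Omega((n/\log^4n)^{1/3})}$.*

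In case (c) one may hope to escape by choosing a richer lattice, whose breadth grows with the input. The next theorem determines how much breadth is needed, up to a factor $N^{\varepsilon}$.

**Theorem 3.2.**

*(a) Over any complete lattice of breadth at least $N$, every query on $N$ facts is decided by a weakly fusible program of body length 1 and cost at most 2.*

*(b) For every $\varepsilon>0$ there are $\delta>0$ and an infinite family of lists of linear equations with the following property, where $N$ is the length of the list. The program of Section 1 is robustly sound and decides unsolvability at cost at most $N+2$. For each fixed $d$ and large $N$, every sound monotone program of body length $d$ that decides the same query over a lattice of breadth at most $N^{1-\varepsilon}$ has cost at least $2^{N^\delta}$.*

By Lemma 2.1, both lower bounds cover fusible and weakly fusible programs. The rest of this section proves the upper bounds, and Section 4 proves the lower bounds.

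### 3.3 Lattices That Admit Rewriting

A *test* $[c\not\le u]$ in the body of a rule abbreviates one clause for each atom $c(a)$ with $a\not\le u$. A set $I$ contains such an atom if and only if $[\eta](I)(c)\not\le u$. So if bodies contain only tests and input facts, then $T_D(I)=T_D(\rho([\eta](I)))$, and the program is fusible.

*Proof of Theorem 3.1(a).* Introduce a new cell $\langle c,a\rangle$ for each atom $c(a)$, and write $?c(a)$ for the test $[\langle c,a\rangle\not\le\bot]$. In every clause, replace the head $c(a)$ by $\langle c,a\rangle(\top)$ and each body atom by its test. Add the rules

$$\langle c,a\vee a'\rangle(\top)\leftarrow{?c(a)},\,{?c(a')}\qquad\text{and}\qquad c(a)\leftarrow{?c(a)}.$$

The cell $\langle c,a\rangle$ becomes non-empty exactly when $c(a)\in M_D$, so this is a rewriting. Since the original program is sound, $|M_D|\le(|L|-1)s$. Each round fills a new cell until all of $M_D$ is represented, and one further round completes the old cells. The cost is therefore at most $|L|\,s$. ∎

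*Proof of Theorem 3.1(b).* Take an irredundant family $(a_X)_{X\subseteq E}$ and put $u_X=\bigvee_{X'\ne X}a_{X'}$. The join of a subfamily fails to be below $u_X$ exactly when the subfamily contains $a_X$. With a new cell $w$, use the rules

$$w(a_\emptyset),\qquad w(a_{X\cup\{e\}})\leftarrow[w\not\le u_X],\,e,\qquad c(R_X(c))\leftarrow[w\not\le u_X]$$

for all $X\subseteq E$, all $e\in E$ and all $c$ with $R_X(c)\ne\bot$. After $N+1$ rounds, $w$ holds $\bigvee_{X\subseteq D}a_X$. One round later, $c$ holds $\bigvee_{X\subseteq D}R_X(c)=R_D(c)$. The new program is fusible, hence sound, so it is a rewriting. ∎

This construction relies on answers being free of charge: under the `all` mode they would be exponentially long. Weak fusibility needs only answers of $N$ bits.

*Proof of Theorem 3.2(a).* Take an irredundant family $(a_e)_{e\in E}$ and put $a_X=\bigvee_{e\in X}a_e$. Then $a_X\le a_{X'}$ if and only if $X\subseteq X'$. Use the clauses $w(a_e)\leftarrow e$, and $\mathtt{goal}(\top)\leftarrow w(a_X)$ for each non-empty $X$ with $f(X)=1$. Add the fact $\mathtt{goal}(\top)$ if $f(\emptyset)=1$. This program decides $f$ at cost at most 2.

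If a join-closed $I\subseteq M_E$ has atoms in $w$, it has a greatest one. Since $f$ is monotone, that atom derives the goal whenever one of the others does. So (1) holds. ∎

### 3.4 Sound Programs over Infinite Lattices

Soundness by itself puts no limit on what can be decided cheaply.

**Proposition 3.3.** *Over every infinite complete lattice, every query is decided by a robustly sound program of body length 2 and cost $O(N^2)$.*

For linear equations no special construction is needed.

**Example 2.** Consider the program of Section 1, with each equation read as a vector that includes its right-hand side. The derivable values of `basis` are the independent subsets of $D$. Let $B^*$ be the numerically largest. It spans $D$, so it is unsolvable exactly when $D$ is. Hence the program decides unsolvability.

Let $B\ne B^*$ be an independent subset of $D$, and let $e$ be the highest bit in which the two differ. Then $e\in B^*\setminus B$. If $B\cup\{e\}$ is dependent, its unique circuit has an element outside $B^*$. That element is lower than $e$, and removing it restores independence. In either case, one exchange gives a set that is larger than $B$ and agrees with $B^*$ from bit $e$ upwards.

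Consequently, evaluation can only stop at $B^*$, and the program is robustly sound. Every number between the new set and $B^*$ also agrees with $B^*$ from bit $e$ upwards. So each round lowers the highest differing bit, and the cost is at most $N+2$.

## 4 Lower Bounds for Bounded Breadth

We unfold a monotone program into a circuit whose wires carry lattice elements, and then bound the size of such circuits.

### 4.1 Lattice Circuits

A *lattice circuit* is a sequence of *gates* $g_i:2^E\to L_i$, for $1\le i\le m$, where each $L_i$ is a lattice with a least element. A gate is either the indicator of an input fact, with values in $\{0<1\}$, or it has predecessors $j,j'<i$, possibly equal, such that for all databases $D,D'$,

$$g_j(D)\le g_j(D')\ \text{ and }\ g_{j'}(D)\le g_{j'}(D')\quad\Longrightarrow\quad g_i(D)\le g_i(D').\tag{2}$$

Thus a gate may be any monotone function of two earlier gates. The circuit *computes* $f$ if $L_m=\{0<1\}$ and $g_m=f$. Its *breadth* is the largest breadth of an $L_i$. Circuits of breadth 1 are the monotone real circuits of Pudlák (1997).

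**Lemma 4.1.** *Let $d$ be fixed. Suppose that a sound monotone program of body length $d$ and cost $s$ decides $f$ over a lattice of breadth at most $b$. Then $f$ has a lattice circuit of breadth at most $db$ with $O((s+N)^{d+2})$ gates.*

Index arguments need no restriction here. By monotonicity, every cell that is used for some database is also used for the database $E$.

### 4.2 Labelled Sunflowers

A *$p$-random* subset of a finite set contains each element independently with probability $p$. We use one external result, which goes back to Alweiss et al. (2021) and Rao (2020).

**Theorem 4.2** (Bell et al. 2021, Theorem 3 with $\epsilon=1/2$). *There is a constant $K\ge1$ with the following property. Let $t\ge1$, $0<p\le1/2$ and $\lambda\ge K\log(2t)/p$. Let $\mathcal H$ be a family of at least $\lambda^t$ sets of size $t$, such that each non-empty set $T$ is contained in at most $\lambda^{t-|T|}$ members. Then a $p$-random set contains a member of $\mathcal H$ with probability at least $1/2$.*

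Bell et al. assume $t\ge2$. The case $t=1$ follows from $(1-p)^{1/p}\le1/2$.

Now suppose that each member $S$ of a family $\mathcal F$ has a label $a_S$ in a lattice. For any set $W$, write

$$a(W)=\bigvee\{a_S : S\in\mathcal F,\ S\subseteq W\}.$$

In a chain, the smallest label is reached as soon as $W$ contains any member of $\mathcal F$. In a general lattice the labels may be pairwise incomparable, so one member is not enough. The next lemma shows that several members together reach some label fixed in advance.

**Lemma 4.3.** *Let $b,\ell,t\ge1$ be integers and let $0<p\le1$. Let $\mathcal F$ be a finite family of more than $(4Kb\ell\log(2t)/p)^t$ sets of size $t$, labelled in a lattice of breadth at most $b$. Then there are $S\in\mathcal F$ and $C\subsetneq S$ such that, for a $p$-random set $W$,*

$$\Pr[\,a_S\not\le a(C\cup W)\,]\le2^{-\ell}.$$

*Proof.* Put $p'=p/(4b\ell)$ and $\lambda=K\log(2t)/p'$. Choose a maximal set $C$ that is contained in more than $\lambda^{t-|C|}$ members of $\mathcal F$. The empty set has this property and no set of size $t$ or more does, so $C$ exists and $|C|<t$. By maximality, Theorem 4.2 applies with $p'$ to the family $\{S\setminus C : C\subseteq S\in\mathcal F\}$.

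Draw independent $p'$-random sets $W_0,\dots,W_{4b}$. Let $S_i$ be the first member of $\mathcal F$, in a fixed order, with $C\subseteq S_i\subseteq C\cup W_i$. It exists with probability at least $1/2$. Put $u_i=a_{S_i}$ if it exists, and $u_i=\bot$ otherwise.

Call $i$ *essential* if $u_i\not\le\bigvee_{j\ne i}u_j$. Some $b$ of the $u_i$ have the same join as all of them, so at most $b$ indices are essential. By symmetry, $0$ is essential with probability at most $b/(4b+1)<1/4$. Given that $S_0$ exists, this probability is at most $1/2$. Since $S_0$ is independent of $W_1,\dots,W_{4b}$, there is a fixed $S\in\mathcal F$ containing $C$ with

$$\Pr[\,a_S\not\le a(C\cup W_1\cup\dots\cup W_{4b})\,]\le1/2 .$$

Take $\ell$ independent groups of $4b$ such random sets. All groups fail to reach $a_S$ with probability at most $2^{-\ell}$. The union of the $4b\ell$ sets contains each element independently with probability at most $p$, and $a(\cdot)$ is monotone. ∎

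**Example 3.** The base of the bound must grow linearly with $b$. Let $\mathcal F$ consist of all $t$-subsets of a $b$-element set, each labelled by itself in the power set. This family has $\binom bt$ members, and every choice of $C\subsetneq S$ fails with probability at least $1-p$.

### 4.3 Two Hard Queries

The following criterion turns labelled sunflowers into circuit lower bounds. Let $\mathbf x$ and $\mathbf y$ be random databases such that always $f(\mathbf x)=1$ and $f(\mathbf y)=0$. A *fragment* is a subset of a possible value of $\mathbf x$.

**Theorem 4.4.** *Let $N\ge9$, $1\le b\le N$ and $\kappa>0$, and let $k\ge1$ be an integer. Assume the following, where $t$ ranges over $k<t\le2k$.*

*(i) Every fragment $S$ of size at most $k$ satisfies $\Pr[S\subseteq\mathbf y]\ge N^{-k}$.*

*(ii) Every fragment $S$ of size $t$ satisfies $\Pr[S\subseteq\mathbf x]\le(2\kappa)^{-t}$.*

*(iii) For every family of more than $\kappa^t$ fragments of size $t$, labelled in a lattice of breadth at most $b$, there are a member $S$ and a set $C\subsetneq S$ with*

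$$\Pr[\,C\subseteq\mathbf y\text{ and }a_S\not\le a(\mathbf y)\,]\le N^{-4k}.$$

*Then every lattice circuit of breadth at most $b$ for $f$ has more than $2^k$ gates.*

We apply it to two queries. In the first, $\mathrm{Match}_n$, the input facts are the edges of $K_{n,n}$, and a database is accepted if it contains a perfect matching.

**Theorem 4.5.** *There is $c_0>0$ such that, for all $n\ge2$ and $b\ge1$, every lattice circuit of breadth at most $b$ for $\mathrm{Match}_n$ has at least $2^k$ gates, where $k=\lfloor c_0\,(n/(b^2\log^4n))^{1/3}\rfloor$.*

The second query concerns interpolation. Fix $r\ge5$, let $q$ be a large prime, and put

$$k=\lfloor q^{1/(2r)}\rfloor,\qquad h=\left\lfloor\frac{q-2}{4rk^2}\right\rfloor,\qquad\Delta=2kh.$$

Let $Q$ be an unknown polynomial over $\mathbb F_q$ in $r$ variables, of degree less than $\Delta$ in each. The input facts are the $N=2q^r$ pairs $(z,v)\in\mathbb F_q^r\times\{0,1\}$. The pair $(z,v)$ stands for the equation $Q(z)=v$, which is linear in the coefficients of $Q$. The query $\mathrm{Unsolv}_{r,q}$ accepts the unsolvable systems.

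**Theorem 4.6.** *For fixed $r\ge5$ and all large primes $q$, every lattice circuit of breadth at most $q^{r-4}$ for $\mathrm{Unsolv}_{r,q}$ has more than $2^{\lfloor q^{1/(2r)}\rfloor}$ gates.*

*Proof of Theorem 3.1(c).* Apply Proposition 3.3 to $\mathrm{Match}_n$. Every rewriting of the resulting program also decides $\mathrm{Match}_n$. If the rewriting is sound and monotone and has cost $s$, Lemma 4.1 gives a circuit of constant breadth with $O((s+n^2)^{d+2})$ gates. Theorem 4.5 then gives the bound on $s$. ∎

*Proof of Theorem 3.2(b).* Choose $r\ge5$ with $r\varepsilon>4$, and take the equations of $\mathrm{Unsolv}_{r,q}$. Example 2 gives the upper bound. For large $q$ we have $dN^{1-\varepsilon}\le q^{r-4}$. So Lemma 4.1 and Theorem 4.6 give $s\ge2^{\Omega(k)}$, where $k=\Theta(N^{1/(2r^2)})$. Take $\delta=1/(3r^2)$. ∎

## 5 Related Work

**Aggregation in Recursion.** The semantics and the fusion condition are those of Vandenbroucke et al. (2016). Zaniolo et al. (2017) use essentially the same equation for Datalog, under the name pre-mappability. Ross and Sagiv (1992) base their semantics on monotonicity over a lattice. These works describe programs that are safe to evaluate greedily. Our results concern the efficiency that is lost by keeping to such programs.

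**Abstract Interpretation.** Equation (1) is a completeness equation in the sense of Giacobazzi et al. (2000), who show how to modify an abstract domain so that such an equation holds. Theorem 3.2 bounds from below the breadth of any domain that works at polynomial cost, even when the program may change too.

**Datalog and Dynamic Programming.** Afrati et al. (1995) used monotone circuit lower bounds to separate Datalog from polynomial time, and Lemma 4.1 follows their idea. Jukna and Seiwert (2019) separated greedy algorithms from $(\min,+)$ dynamic programming. In both cases the operations on values are fixed, whereas answer subsumption lets the programmer choose the lattice and the operations.

**Monotone Real Circuits.** Pudlák (1997) and Haken and Cook (1999) proved the first exponential lower bounds for breadth 1. Jukna (1999) and Hrubeš and Pudlák (2018) treat real gates of larger fan-in, which covers lattices that embed in a product of few chains.

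Bounded breadth is more general. The affine subspaces of $\mathbb Q^2$ have breadth 3, but they contain the vertex–edge incidence order of every complete graph. They therefore embed in no finite product of chains (Dushnik and Miller 1941). We know of no earlier lower bound for circuits with arbitrary monotone gates over such lattices. The use of one cell per cardinality in Proposition 3.3 is related to Rosenbloom's (1997) real circuits for slice functions.

**Sunflowers.** Theorem 4.4 is a form of Razborov's (1985) approximation method, with the robust sunflowers of Rossman (2014). Its hypotheses are labelled versions of those in the Boolean criterion of Cavalar et al. (2025b), who also apply that criterion to a problem in linear algebra. The symmetry argument in Lemma 4.3 is the sampling lemma of Gärtner and Welzl (2001), which has its origin in Clarkson's linear programming algorithms.

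The distributions and the block argument behind Theorem 4.5 are taken from Cavalar et al. (2025a), who proved the bound $2^{n^{1/3-o(1)}}$ for Boolean monotone circuits. Rao has since obtained $2^{\Omega(\sqrt n)}$ in that model (as quoted by Kardeş 2026). We do not improve these Boolean bounds. What is new is the circuit model and the almost linear breadth that Theorem 4.6 tolerates.

## 6 Conclusion and Future Work

We have classified the lattices over which the fusion condition captures sound answer subsumption up to polynomial rewriting, for single-stratum programs of bounded body length. The condition falls short exactly on the infinite lattices of finite breadth, which include the common numerical modes. On those lattices no refinement that still implies monotonicity can close the gap. A complete proof method for them must admit reasoning of another kind, such as the exchange argument of Example 2.

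Two questions remain. For fusibility in its original form, our general construction uses breadth $2^N$, while the lower bound only excludes $N^{1-\varepsilon}$. We do not know whether polynomial breadth suffices there. We also do not know whether lattice circuits of constant breadth can be superpolynomially smaller than monotone real circuits.

## Appendix A: Proofs and Calculations

### A.1 Proof of Lemma 2.1

The first claim is immediate. Let the program be weakly fusible and put $I_i=\widehat T_D^{\,i}(\emptyset)$. These sets are increasing, finite, join-closed and contained in $M_E$. By (1),

$$[\eta](I_{i+1})=[\eta](T_D(I_i))=G_D([\eta](I_i)).$$

Induction gives $\tau_i^D=[\eta](I_i)$. Hence $R_D=\bigvee_i\tau_i^D=\tau_s^D$, which is soundness.

Let $\tau\le\tau'$ be as in the definition of monotonicity. The set $I=\rho(\tau)\cup\rho(\tau')$ is finite and join-closed, lies in $M_E$, and satisfies $[\eta](I)=\tau'$. Therefore $G_D(\tau)\le[\eta](T_D(I))=G_D(\tau')$. ∎

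### A.2 Proof of Proposition 3.3

Write $E=\{e_1,\dots,e_N\}$ and $E_i=\{e_1,\dots,e_i\}$. We first find a finite set $A\subseteq L\setminus\{\bot\}$ closed under binary joins, distinct *codes* $\langle X\rangle\in A$ for $X\subseteq E$, and maps $\mathit{add}_i:A\to A$ with two properties:

- $\mathit{add}_i$ preserves binary joins, and $\mathit{add}_i\langle X\rangle=\langle X\cup\{e_i\}\rangle$ for $X\subseteq E_{i-1}$;
- if a join of codes is a code, then it is one of the codes joined.

Suppose that $L$ has an infinite chain. Let $A$ be a chain of $2^N$ elements other than $\bot$, and assign the codes in the order of the numbers $\sum_{e_i\in X}2^{i-1}$. Let $\mathit{add}_i$ move up by $2^{i-1}$ places, stopping at the top. This map is monotone on a chain, so it preserves joins.

Suppose that $L$ has no infinite chain. Then every non-empty subset of $L$ has minimal and maximal elements. Let $u$ be minimal among the elements that have infinitely many elements below them; $\top$ is such an element. Every element strictly below $u$ lies below or at a lower cover of $u$, and each lower cover has finitely many elements below it. So $u$ has infinitely many lower covers, and any two of them have join $u$. Use $2^N$ of them as codes, and let $A$ consist of these and $u$. Let $\mathit{add}_i$ fix $u$ and send $\langle X\rangle$ to $\langle X\mathbin{\triangle}\{e_i\}\rangle$. Both properties hold.

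The program has cells $v_{i,j}$ for $0\le j\le i\le N$, and the following clauses, where $a$ ranges over $A$:

$$\begin{aligned}
&v_{0,0}(\langle\emptyset\rangle),\\
&v_{i,j}(a)\leftarrow v_{i-1,j}(a),\\
&v_{i,j+1}(\mathit{add}_i(a))\leftarrow v_{i-1,j}(a),\,e_i,\\
&\mathtt{goal}(\top)\leftarrow v_{N,j}(\langle X\rangle)\qquad\text{if }f(X)=1.
\end{aligned}$$

It has $O(N^2)$ cells in $N+2$ layers, and each layer depends only on the previous one. So the cost is $O(N^2)$.

By induction on $i$, the values of $v_{i,j}$ in $M_D$ are the non-empty joins of codes of $j$-element subsets of $D\cap E_i$. Thus the goal is derivable if and only if $f(X)=1$ for some $X\subseteq D$, that is, if and only if $f(D)=1$.

Let $\rho(\tau)\subseteq M_D$ and $G_D(\tau)\le\tau$. Then $\tau\le R_D$, and the two agree at $v_{0,0}$. Suppose that they agree on layer $i-1$. Because $\mathit{add}_i$ preserves joins, $G_D(\tau)$ agrees with $R_D$ on layer $i$, and hence so does $\tau$. In particular $\tau(v_{N,|D|})=\langle D\rangle$, so $\tau(\mathtt{goal})=\top$ if $f(D)=1$. Therefore $\tau=R_D$. ∎

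### A.3 Proof of Lemma 4.1

The table $G_D(\tau)$ grows with $D$ by definition, and it grows with $\tau$ because the program is monotone. By induction $\tau_i^D\le\tau_i^E$. So all cells that are ever non-empty belong to the set $Z$ of non-empty cells of $\tau_s^E$, and $|Z|\le s$.

We construct a gate $D\mapsto\tau_i^D(c)$ for each $i\le s$ and $c\in Z$. For $i=0$ these gates are constant and satisfy (2) trivially.

Let $J$ range over the subsets of $Z\cup E$ of size at most $d$, and let $\tau|_J$ be $\tau$ with all cells outside $J$ emptied. A clause that fires uses at most $d$ cells and input facts, so

$$\tau^D_{i+1}(c)=\tau^D_i(c)\vee\bigvee_J G_{D\cap J}(\tau^D_i|_J)(c).$$

The pair $(\tau_i^D|_J,\,D\cap J)$ lies in a product of at most $d$ lattices, which has breadth at most $db$. It can be assembled with at most $d$ gates. Since $\rho(\tau_i^D|_J)\subseteq M_E$, the value $G_{D\cap J}(\tau_i^D|_J)(c)$ depends monotonically on this pair, so it takes one gate. Each binary join takes one more.

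There are $s$ rounds, at most $s$ cells and $O((s+N)^d)$ sets $J$. Finally, by soundness, $f(D)$ is a monotone function of $\tau_s^D(\mathtt{goal})$. ∎

### A.4 Proof of Theorem 4.4

Suppose that a circuit of breadth at most $b$ computes $f$ with at most $2^k$ gates, and put $\theta=N^{-4k}$. We maintain sets $\mathcal X$ and $\mathcal Y$ of databases, which are initially the supports of $\mathbf x$ and $\mathbf y$. A *certificate* of $x\in\mathcal X$ at a gate $g$ is a set $S\subseteq x$ such that

$$g(x)\le g(y)\quad\text{for all }y\in\mathcal Y\text{ with }S\subseteq y.$$

Certificates remain valid when $\mathcal X$ and $\mathcal Y$ shrink. We process the gates in order, and shrink both sets until every remaining $x$ has a certificate of size at most $k$ at the current gate.

At the indicator of a fact $e$, the set $x\cap\{e\}$ is a certificate. At any other gate $g$, by (2), the union of certificates at the two predecessors is a certificate of size at most $2k$. We then perform the following step for $t=2k,\dots,k+1$. It starts with certificates of size at most $t$ and ends with certificates of size less than $t$.

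*Shrinking $\mathcal Y$.* For each $C\subseteq E$ with $|C|<t$, let $A_C$ be the set of values $a\in g(\mathcal X)$ with

$$\Pr[\,\mathbf y\in\mathcal Y,\ C\subseteq\mathbf y,\ a\not\le g(\mathbf y)\,]\le\theta.$$

Obtain $\mathcal Y'$ from $\mathcal Y$ by deleting, for all $C$ simultaneously, each $y\supseteq C$ with $\bigvee A_C\not\le g(y)$. The element $\bigvee A_C$ is a join of at most $b$ members of $A_C$, so the probability deleted for $C$ is at most $b\theta$. There are at most $2N^{t-1}$ sets $C$.

*Shrinking $\mathcal X$.* Call $x\in\mathcal X$ *stuck* if it has no certificate of size less than $t$ with respect to $\mathcal Y'$. Each stuck $x$ has a certificate $S_x$ of size exactly $t$ with respect to $\mathcal Y$. Let $\mathcal F$ be the family of these sets. For each $S\in\mathcal F$, choose a stuck $x_S$ with $S_{x_S}=S$, and put $a_S=g(x_S)$. By the definition of a certificate,

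$$a(y)\le g(y)\quad\text{for all }y\in\mathcal Y.\tag{3}$$

Suppose that $|\mathcal F|>\kappa^t$, and take $S$ and $C$ from (iii). By (3), if $y\in\mathcal Y$ and $a_S\not\le g(y)$, then $a_S\not\le a(y)$. Hence $a_S\in A_C$. But then $C\subseteq x_S$ is a certificate of $x_S$ with respect to $\mathcal Y'$, although $x_S$ is stuck.

So $|\mathcal F|\le\kappa^t$. By (ii), the stuck databases have total probability at most $2^{-t}$. Delete them from $\mathcal X$, and replace $\mathcal Y$ by $\mathcal Y'$.

*The total loss.* At each gate, $\mathcal X$ loses probability at most $\sum_{t=k+1}^{2k}2^{-t}<2^{-k}$. So some $x$ survives all gates. At each gate, $\mathcal Y$ loses at most $4N^{2k-1}b\theta\le4N^{-2k}$. Since $N\ge9$, its total loss is at most $4\cdot2^kN^{-2k}<N^{-k}$.

Let $S$ be a certificate of the surviving $x$ at the output gate, with $|S|\le k$. By (i), some surviving $y$ contains $S$. Then $1=f(x)\le f(y)=0$, a contradiction. ∎

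### A.5 Proof of Theorem 4.5

We may assume that $k\ge1$. If $c_0$ is small enough, then $N=n^2\ge9$, $b\le N$ and $2k\le n/2$.

Let $\mathbf x$ be a uniformly random perfect matching. Colour the $2n$ vertices with 0 and 1 uniformly, subject to the number of ones being odd, and let $\mathbf y$ be the set of monochromatic edges. It contains no perfect matching.

The fragments are matchings. One of size at most $k$ lies in $\mathbf y$ with probability at least $2^{-k}$, which gives (i). One of size $t\le2k$ lies in $\mathbf x$ with probability $(n-t)!/n!\le(2/n)^t$, which gives (ii) with $\kappa=n/4$.

For (iii), let $\mathcal F$ be a labelled family of more than $\kappa^t$ matchings of size $t$. Passing to a subfamily can only lower $a(\mathbf y)$, so it suffices to prove (iii) for a subfamily.

Distribute the vertices independently and uniformly over $t$ blocks. A given matching has one edge inside each block with probability $t!/t^{2t}\ge(3t)^{-t}$. Fix blocks for which more than $(n/(12t))^t$ members of $\mathcal F$ have this property, and keep only these. Each of them is determined by its vertex set.

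Apply Lemma 4.3 to these vertex sets, which have size $2t$, with $p=1/2$ and $\ell=\lceil4k\log N\rceil+1$. This requires

$$n\ge12t\,(8Kb\ell\log(4t))^2.$$

The right-hand side is $O(b^2k^3\log^4n)$, so the requirement holds when $c_0$ is small.

For an unconditioned uniform colouring with monochromatic edge set $y$, let $\mathcal B_S$ be the event $a_S\not\le a(y)$. A matching whose vertices all have colour 1 is contained in $y$. The lemma therefore gives a member $S$ and a proper subset $U$ of its vertices such that

$$\Pr[\,\mathcal B_S\mid\text{all of }U\text{ has colour }1\,]\le2^{-\ell}.$$

Let $C\subsetneq S$ consist of the edges of $S$ with both ends in $U$. The set $U$ meets each block in at most two vertices, and in two exactly when they form an edge of $C$. So the event $C\subseteq y$ is the disjoint union of the images of the event "all of $U$ has colour 1" under flips of the blocks that meet $U$.

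Flipping all colours in a block preserves the uniform measure. It also preserves $\mathcal B_S$, because every edge of every remaining matching lies inside a block. Hence $\Pr[\mathcal B_S\mid C\subseteq y]\le2^{-\ell}$. Conditioning on odd parity at most doubles the probability of the joint event, and $2\cdot2^{-\ell}\le N^{-4k}$. This proves (iii), and Theorem 4.4 applies. ∎

### A.6 Proof of Theorem 4.6

Implicit constants may depend on $r$. Put $b=q^{r-4}$ and $\kappa=q^{r-1}/4$.

*Solvable systems.* Choose $Q$ uniformly and let $\mathbf y=\{(z,v)\in E : Q(z)=v\}$. Call $A_1\times\dots\times A_r\subseteq\mathbb F_q^r$ a *grid* if $|A_i|\le\Delta$ for all $i$. By Lagrange interpolation in each variable, evaluation on a grid is a surjective linear map. So the values of $Q$ on a grid are independent and uniform.

*Unsolvable systems.* Let $\gamma:\mathbb F_q\to\mathbb F_q^r$ have as coordinates independent uniform polynomials of degree less than $2k$. Its values at any $2k$ distinct arguments are independent and uniform. Condition on the event that $\gamma(u)\ne\gamma(0)$ for all $u\ne0$, which has probability at least $1-q^{1-r}\ge1/2$. Put

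$$\mathbf x=\{(\gamma(0),1)\}\cup\{(\gamma(u),0) : u\ne0\}.$$

For any $Q$, the polynomial $Q\circ\gamma$ has degree at most $r\Delta\cdot2k=4rk^2h\le q-2$. If it vanishes at the $q-1$ non-zero arguments, it also vanishes at 0. So $\mathbf x$ is unsolvable.

*Conditions (i) and (ii).* The facts in a fragment concern distinct points. Any $k$ points lie in a grid, so a fragment of size at most $k$ lies in $\mathbf y$ with probability at least $q^{-k}\ge N^{-k}$. A fragment of size $t\le2k$ lies in $\mathbf x$ only if $\gamma$ visits its points at $t$ distinct arguments. Allowing for the conditioning, this has probability at most $2q^tq^{-rt}\le(2\kappa)^{-t}$.

*Condition (iii).* Let $\mathcal F$ be a labelled family of more than $\kappa^t$ fragments of size $t$. As in A.5, we may pass to a subfamily.

Split $\mathbb F_q$ into $w=\lceil q/h\rceil=O(k^2)$ parts of size at most $h$. This splits $\mathbb F_q^r$ into $w^r=O(q)$ boxes. Assign to each fragment the list of the boxes that contain its $t$ points. There are at most $w^{rt}$ lists, so more than $(\kappa/w^r)^t$ fragments share one list. The boxes in this list lie in a single grid $\Gamma$, because $th\le\Delta$.

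A uniformly random function $\Gamma\to\{0,1\}$ extends each of these fragments with probability $2^{-t}$. Hence the graph $\sigma\subseteq E$ of some such function contains more than $(\kappa/(2w^r))^t$ of them. Keep only those. Since $\Gamma$ is a grid, $W=\mathbf y\cap\sigma$ is a $(1/q)$-random subset of $\sigma$.

Put $\ell=\lceil4k\log N\rceil$. We have

$$4Kb\ell q\log(2t)=O(q^{r-3}k\log^2q)=o(q^{r-2}),\qquad\frac{\kappa}{2w^r}=\Omega(q^{r-2}).$$

So for large $q$, Lemma 4.3 applies with $p=1/q$. It gives $S$ and $C\subsetneq S$ with $\Pr[a_S\not\le a(C\cup W)]\le N^{-4k}$. Whenever $C\subseteq\mathbf y$, we have $C\cup W\subseteq\mathbf y$ and thus $a(C\cup W)\le a(\mathbf y)$. This proves (iii), and Theorem 4.4 applies. ∎
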